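# A Short Proof of Consistency for Successive Projection Overlapping Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panov, Slavnov and Ushakov bounded the relative error of their SPOC algorithm in the mixed membership stochastic block model by $CK\sqrt{\log n/(\rho^2n)}$. We give a short proof of this theorem which uses neither population eigenvectors nor a quoted robustness result for successive projections. Once $n\rho$ exceeds a multiple of $K^4\log n$, the proof needs only one count of walks and elementary linear algebra, and it gains a factor $\sqrt\rho$. A crude estimate covers the remaining values $\rho\ge\log n/n$.

## 1 Introduction

Nodes of social and biological networks often take part in several communities at once. The mixed membership stochastic block model (MMSB) [2] describes such networks, and *successive projection overlapping clustering* (SPOC), due to Panov, Slavnov and Ushakov [13], estimates its parameters from the leading eigenvectors of the adjacency matrix. Consistency proofs for SPOC and its relatives usually have three steps:

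1. The empirical eigenvectors are aligned with the population ones and compared with them row by row.
2. A robustness theorem for the successive projection algorithm (SPA) shows that nearly pure nodes are selected.
3. The errors in eigenvectors, eigenvalues and selected rows are carried through the formulas for the estimates.

In [13], step (1) rests on the Davis–Kahan theorem, perturbation bounds for the eigenvalue matrix and its inverse, and three concentration inequalities. Sharper versions of this step use contour integrals (Mao, Sarkar and Chakrabarti [11]) or the leave-one-out method of [1] (see [9, 14]). They improve the dependence on the sparsity parameter $\rho$ at the price of longer proofs. Step (2) goes back to Gillis and Vavasis [6, 7], and [13] takes it from [7, 12] without proof.

The proof in this note has the following features:

1. The eigenvector equation itself supplies a simplex close to the embedded nodes. We work in the coordinates of this random simplex, so there is nothing to align and no eigenvalue matrices to compare. Step (3) reduces to two identities.
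2. One count of walks controls both the spectral norm of the noise and its effect on individual rows.
3. Step (2) is proved in full, with and without preconditioning.

Several ingredients are borrowed. The series expansion of eigenvectors is used by Eldridge, Belkin and Wang [4] and by Cape, Tang and Priebe [3]. Moment bounds for powers of the noise applied to a fixed vector come from Erdős, Knowles, Yau and Yin [5, Lemma 7.10], and were applied to MMSB in [11], which also uses a non-orthogonal alignment. Our two lemmas on SPA are versions of results in [6, 7] with shorter proofs. The gain of $\sqrt\rho$ was anticipated in [13] and is known, at least up to logarithms, from [9, 11, 14]. The contribution here is the simpler argument.

Sections 2 and 3 recall the model and the algorithm, Section 4 states the results, and Section 5 concludes. The analysis and all proofs follow the references, in Sections 6–8.

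## 2 Mixed membership stochastic block model (MMSB)

### 2.1 The model

Let $\Theta$ be an $n\times K$ matrix whose rows $\theta_i$ are probability vectors, and let $B\in[0,1]^{K\times K}$ be symmetric. Put
$$P=\Theta B\Theta^T,\qquad \rho=\max_{k,l}B_{kl},$$
so that $P_{ij}\le\rho$. The observed matrix $A$ is symmetric, with independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. Its diagonal may be generated in the same way or set to zero. The noise is $E=A-P$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_k(\cdot)$ for the $k$-th largest singular value, $\kappa(\cdot)$ for the condition number and $e_k$ for the coordinate row vectors. The largest Euclidean norm of a row of $Z$ is $\|Z\|_{2,\infty}$. It satisfies
$$\|ZY\|_{2,\infty}\le\|Z\|_{2,\infty}\|Y\|,\qquad \|\Theta Z\|_{2,\infty}\le\|Z\|_{2,\infty}.$$

### 2.2 Identifiability

We use the identifiability assumption of [13].

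**Condition 1.** The matrix $B$ is invertible, and each community $k$ has a pure node, that is, a node $i$ with $\theta_i=e_k$.

Set $\kappa=\max\{\kappa(B),\kappa(\Theta)\}$. The rows of $\Theta$ sum to one, so $\|\Theta\|^2\ge n/K$. Also $\|B\|\ge\rho$. Therefore
$$\sigma_K(P)\ge\sigma_K^2(\Theta)\,\sigma_K(B)\ge\lambda:=\frac{n\rho}{K\kappa^3}.\tag{1}$$

Labels of communities are arbitrary, so we measure the error of a pair of estimates by
$$\mathrm{err}=\min_\Pi\max\left\{\frac{\|\hat B-\Pi B\Pi^T\|_F}{\|B\|_F},\ \frac{\|\hat\Theta-\Theta\Pi^T\|_F}{\|\Theta\|_F}\right\},$$
where $\Pi$ runs over the permutation matrices.

## 3 Algorithm

**Algorithm 1 (SPOC [13]).** Given $A$ and $K$:

1. Form the diagonal matrix $\hat L$ of the $K$ eigenvalues of $A$ largest in absolute value, and the $n\times K$ matrix $\hat U$ of corresponding orthonormal eigenvectors.
2. Apply SPA to the rows of $\hat U$ to obtain indices $J=(j_1,\dots,j_K)$, and put $\hat F=\hat U[J,:]$.
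3. Return $\hat B=\hat F\hat L\hat F^T$ and $\hat\Theta=\hat U\hat F^T(\hat F\hat F^T)^{-1}=\hat U\hat F^{-1}$.

SPA makes $K$ steps. Each step selects a row of largest norm and then projects every row onto the orthogonal complement of the selected one. As $\hat U$ has rank $K$, the matrix $\hat F$ is always invertible.

The analysis in [13] concerns *preconditioned* SPA [7, 12]. This version selects $J$ from the rows of $\hat US$, where $S$ maps the smallest origin-centred ellipsoid containing the rows of $\hat U$ onto the unit ball. Equivalently,
$$S\ \text{ maximizes }\ |\det S|\ \text{ subject to }\ \|\hat US\|_{2,\infty}\le1.\tag{2}$$
All our results hold for both versions. They also survive the optional truncation of the estimates to $[0,1]$, which cannot increase the error.

## 4 Provable guarantees for SPOC

**Condition 2.** The vectors $\theta_i$ are drawn independently from a law $\mathbb P_\theta$ on the simplex which gives positive mass to each of $e_1,\dots,e_K$.

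The following is the main theorem of [13] (Theorem 2 there).

**Theorem 1.** *Assume Condition 2, let $B$ be invertible and let $r>0$. For $n\ge n_0(\mathbb P_\theta,\kappa(B),r)$ and every $\rho\ge\log n/n$, with probability at least $1-n^{-r}$,*
$$\mathrm{err}\le CK\sqrt{\frac{\log n}{\rho^2n}},\tag{3}$$
*where $C=C_0\kappa^7\sqrt{r+2}$ and $C_0$ is an absolute constant.*

We deduce it from a sharper statement for fixed memberships.

**Theorem 2.** *There are absolute constants $c_0,C_0\ge1$ with the following property. Let $\Theta$ be deterministic, let Condition 1 hold, and let $n\ge2$ and $r>0$. If*
$$n\rho\ge c_0(r+1)\kappa^{14}K^4\log n,\tag{4}$$
*then with probability at least $1-n^{-r}$,*
$$\mathrm{err}\le C_0\kappa^7K\sqrt{\frac{(r+1)\log n}{\rho n}}.$$

**Remark 1.** The statement in [13] assumes $\rho\ge c\log n/n$ and does not display $n_0$. The dependence on $\mathbb P_\theta$ enters there through Lemma 6. Since $\rho\le1$, one can absorb $n_0$ into $c$, but some dependence on the law is necessary.

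To see this, take $K=2$ and $B=I$, and let $G$ have rows $(3/4,1/4)$ and $(1/4,3/4)$. Give mass $n^{-2}$ to each pure vector and split the rest equally between the rows of $G$. With probability tending to one, $\kappa(\Theta)\le3$ and $\Theta=\Theta'G$, where all rows of $\Theta'$ are pure. Theorem 2 for the pair $(\Theta',G^2)$ then gives $\hat B\to G^2\ne B$, although the right-hand side of (3) tends to zero.

**Remark 2.** The SPA bound used in [13] needs a small row-wise error, which the estimates there guarantee only when $\rho^2n$ is at least of order $\log n$. For large $n$, this range lies inside (4). Section 8.5 also treats the band where (4) fails, so that Theorem 1 is proved for all the stated values of $\rho$.

## 5 Conclusions

The consistency of SPOC follows from the eigenvector equation, one moment estimate and an elementary analysis of SPA. We have not optimized the powers of $\kappa$. It would be interesting to know how far the factor $K^4$ in (4) can be reduced.

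## 6 Consistency analysis

The statements of this section are deterministic and assume Condition 1.

### 6.1 Concentration of spectral embedding

When $\hat L$ is invertible, the equation $\hat U\hat L=(P+E)\hat U$ reads
$$\hat U=\Theta F+E\hat U\hat L^{-1},\qquad F:=B\Theta^T\hat U\hat L^{-1}.\tag{5}$$
We take the rows of $F$ as the vertices of the simplex. Their dependence on $A$ is harmless, because only the condition number of $F$ will matter. About the noise we need only that, for some $\tau$,
$$\|E\|\le\tau\qquad\text{and}\qquad\|E^t\Theta\|_{2,\infty}\le\tau^t\quad\text{for all }t\ge1.\tag{6}$$

**Lemma 1.** *Suppose that (6) holds and $\eta:=2\tau/\lambda\le1/2$. Then $\hat L$ and $F$ are invertible and $\kappa(F)\le3\kappa$. With $\varepsilon=6\kappa\eta$, the matrices $X=\hat UF^{-1}$ and $H=F\hat U^T\Theta$ satisfy*
$$\|X-\Theta\|_{2,\infty}\le\varepsilon,\qquad\|H-I\|\le\varepsilon.$$

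### 6.2 Noisy separable matrix factorization

Both versions of SPA run on a matrix $XT$, where $T=F$ or $T=FS$. The next lemma is a form of [6, Theorem 3]. We keep the induction of [6] and carry out its step by bounding the entries of a Gram matrix.

**Lemma 2.** *Let $\|X-\Theta\|_{2,\infty}\le\varepsilon$, and let $T$ be an invertible $K\times K$ matrix with $\kappa(T)\le\gamma$. Put $\delta=65\gamma^2\varepsilon$ and suppose that $\sqrt K\delta\le1/(4\gamma)$. Then, after relabelling the communities, the output $J$ of SPA on $XT$ satisfies*
$$\|X[J,:]-I\|_{2,\infty}\le\delta.$$

For the preconditioner we compare a determinant with a trace, as in [7].

**Lemma 3.** *Let $\|X-\Theta\|_{2,\infty}\le\varepsilon\le1/(20K)$. If $T$ maximizes $|\det T|$ subject to $\|XT\|_{2,\infty}\le1$, then $\kappa(T)\le4$.*

### 6.3 Consistency of parameter estimates

In the setting of Lemma 1, put $M=X[J,:]$. Then $\hat F=MF$, and $F\hat LF^T=B\Theta^T\hat UF^T=BH^T$ by the definition of $F$. The estimates are therefore exactly
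$$\hat\Theta=XM^{-1},\qquad\hat B=MB(MH)^T.\tag{7}$$
The three lemmas give $X\approx\Theta$, $H\approx I$ and $M\approx I$, so consistency can be read from (7).

## 7 Tools

The next lemma is the only probabilistic input to Theorem 2.

**Lemma 4.** *Let $\Theta$ be deterministic, $n\ge2$, $q=\lceil(r+2)\log n\rceil$ and $n\rho\ge2q$. Then (6) holds for $\tau=10\sqrt{qn\rho}$ with probability at least $1-n^{-r}$.*

*Proof.* Fix a node $i$, an integer $1\le t\le q$, and a deterministic matrix $V$ with $n$ rows of norm at most one. Let $p=\lceil q/t\rceil$ and $m=pt$, so that $q\le m<2q$.

Expand $\|e_iE^tV\|^{2p}$ as a sum over $2p$-tuples of walks of length $t$ starting at $i$. Each term is the product of the entries of $E$ along the $2m$ steps, times $p$ inner products of rows of $V$. These inner products and all entries of $E$ have modulus at most one.

Consider a tuple which visits $k$ nodes other than $i$. It uses at least $k$ distinct undirected edges that are not loops. If some such edge is traversed only once, the term has mean zero. Otherwise $k\le m$, and the mean has modulus at most $\rho^k$, because $\mathbb E|E_{ab}|^h\le\rho$ for $a\ne b$ and $h\ge2$.

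A tuple is determined by the list of endpoints of its $2m$ steps. There are at most $\binom{2m}{k}n^k$ ways to choose the positions and values of the $k$ first visits. Each other position has at most $k+1\le2q$ possible values. Since $n\rho\ge2q$,
$$\mathbb E\|e_iE^tV\|^{2p}\le\sum_{k=0}^m\binom{2m}{k}(n\rho)^k(2q)^{2m-k}\le(8qn\rho)^m.$$
Markov's inequality gives
$$\mathbb P\bigl(\|e_iE^tV\|>(\tau/2)^t\bigr)\le(8/25)^m\le\mathrm e^{-q}.$$

Apply this for every $i$, first with $V=\Theta$ and all $t\le q$, then with $V=I_n$ and $t=q$. The total failure probability is at most $n(q+1)\mathrm e^{-q}\le n^2\mathrm e^{-q}\le n^{-r}$. The first family of bounds gives the second part of (6) for $t\le q$. The second family gives
$$\|E\|^q\le\|E^q\|_F\le\sqrt n\,(\tau/2)^q.$$
As $n\le2^q$, it follows that $\|E\|\le\tau/\sqrt2$. Finally, for $t>q$ we have $\|E^t\Theta\|_{2,\infty}\le\sqrt n\,\|E\|^t\le\tau^t$. ∎

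Only in the band where (4) fails do we use two further standard facts.

* **Spectral norm bound** [10, Theorem 5.2]. Let $A$ be the adjacency matrix of a graph on $n$ nodes with independent edges of probability at most $\rho$, where $n\rho\ge\log n$. For each $s>0$ there is a constant $C(s)$ such that $\|A-\mathbb EA\|\le C(s)\sqrt{n\rho}$ with probability at least $1-n^{-s}$.
* **Riesz–Thorin inequality.** The $\ell_p$ operator norms of any matrix satisfy $\|Z\|_{8\to8}\le\|Z\|_{2\to2}^{1/4}\|Z\|_{\infty\to\infty}^{3/4}$.

## 8 Proofs

### 8.1 Proof of Lemma 1

By (1) and Weyl's inequality, $\sigma_K(A)\ge\lambda-\tau\ge\lambda/2$, so $\|\hat L^{-1}\|\le2/\lambda$. Hence $N=E\hat U\hat L^{-1}$ has norm at most $\eta\le1/2$, and the singular values of $\Theta F=\hat U-N$ lie in $[1/2,3/2]$. This gives $\sigma_K(\Theta)\|F\|\le3/2$ and $\|\Theta\|\sigma_K(F)\ge1/2$. Thus $F$ is invertible and $\kappa(F)\le3\kappa$.

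Since $\|E\|\|\hat L^{-1}\|\le1/2$, iterating (5) yields $N=\sum_{t\ge1}E^t\Theta F\hat L^{-t}$. By (6),
$$\|X-\Theta\|_{2,\infty}=\|NF^{-1}\|_{2,\infty}\le\kappa(F)\sum_{t\ge1}\eta^t\le6\kappa\eta.$$
Substituting $\Theta=(\hat U-N)F^{-1}$ into $H$ gives $H=I-F\hat U^TNF^{-1}$, so $\|H-I\|\le3\kappa\eta$. ∎

### 8.2 Proof of Lemma 2

Rescale $T$ so that $\|T\|=1$, and let $x_i$ denote the rows of $X$. Suppose that $s$ steps have been made, $0\le s<K$, and that after relabelling $\|x_{j_k}-e_k\|\le\delta$ for all $k\le s$.

Let $Q$ project onto the orthogonal complement of $x_{j_1}T,\dots,x_{j_s}T$. Let $W=TQ$ have rows $w_1,\dots,w_K$. Then $\|W\|\le1$, and the next index $j$ maximizes $\|x_jW\|$. We record two properties of $W$.

* For $k\le s$, we have $\|w_k\|=\|(e_k-x_{j_k})W\|\le\delta\le1/(4\gamma)$.
* If the first $s$ coordinates of $v$ vanish, then $\|vW\|\ge\|v\|/(2\gamma)$. Indeed, let $R$ have rows $x_{j_1},\dots,x_{j_s},e_{s+1},\dots,e_K$, so that $\|R-I\|\le\sqrt K\delta\le1/2$. For some scalars $a_k$,
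$$vW=vT-\sum_{k\le s}a_kx_{j_k}T=\Bigl(v-\sum_{k\le s}a_ke_k\Bigr)RT.$$
The vector in parentheses has norm at least $\|v\|$, and $\sigma_K(RT)\ge1/(2\gamma)$.

In particular, $\mu=\max_k\|w_k\|$ lies in $[1/(2\gamma),1]$. Every inner product $\langle w_k,w_l\rangle$ is at most $\mu^2$, and moreover
$$\langle w_k,w_l\rangle\le\mu^2-\frac1{8\gamma^2}\qquad\text{unless }k=l>s.\tag{8}$$
If $\min(k,l)\le s$, this holds because the first property bounds the inner product by $\mu/(4\gamma)\le\mu^2/2$. If $k\ne l$ both exceed $s$, the second property gives
$$\langle w_k,w_l\rangle\le\mu^2-\tfrac12\|w_k-w_l\|^2\le\mu^2-\frac1{4\gamma^2}.$$

Some pure node $i$ has $\|x_iW\|\ge\mu-\varepsilon$. Hence the selected node has $\|\theta_jW\|\ge\mu-2\varepsilon\ge0$. By (8),
$$\mu^2-4\varepsilon\le\|\theta_jW\|^2=\sum_{k,l}\theta_{jk}\theta_{jl}\langle w_k,w_l\rangle\le\mu^2-\frac1{8\gamma^2}\Bigl(1-\sum_{k>s}\theta_{jk}^2\Bigr).$$
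It follows that $\max_{k>s}\theta_{jk}\ge\sum_{k>s}\theta_{jk}^2\ge1-32\gamma^2\varepsilon$. Give the maximizing community the label $s+1$. Then
$$\|x_j-e_{s+1}\|\le\varepsilon+2(1-\theta_{j,s+1})\le65\gamma^2\varepsilon=\delta,$$
which completes the induction. ∎

### 8.3 Proof of Lemma 3

Write $s_k=\sigma_k(T)$. The matrix $(1+\varepsilon)^{-1}I$ is feasible, so $\sum_k\log s_k\ge-K\varepsilon$. The constraints at the pure nodes give $\|e_kT\|\le1+\varepsilon s_1$ for all $k$, so $\sum_ks_k\le\sqrt K\|T\|_F\le K(1+\varepsilon s_1)$. For the nonnegative function $\varphi(s)=s-1-\log s$ we obtain
$$\sum_k\varphi(s_k)\le K\varepsilon(1+s_1)\le\frac{1+s_1}{20}.$$
Since $\varphi(s)>(1+s)/20$ for $s\ge2$, we have $s_1<2$. Then $\varphi(s_K)\le3/20<\varphi(1/2)$, which forces $s_K>1/2$. ∎

### 8.4 Proof of Theorem 2

Take $q$ and $\tau$ from Lemma 4, and note that $q\le4(r+1)\log n$. Set
$$\eta=\frac{2\tau}{\lambda}=20\kappa^3K\sqrt{\frac q{n\rho}},\qquad\varepsilon=6\kappa\eta,\qquad\gamma=4\kappa,\qquad\delta=65\gamma^2\varepsilon.$$
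For a large absolute constant $c_0$, condition (4) gives $K\delta\le1/(4\gamma)$. This in turn implies $n\rho\ge2q$, $\eta\le1/2$ and $\varepsilon\le1/(20K)$. We work on the event of Lemma 4, on which Lemma 1 applies.

Plain SPA runs on $XF$, and $\kappa(F)\le\gamma$. Preconditioned SPA runs on $XT$ with $T=FS$. By (2), this $T$ solves the problem in Lemma 3, so $\kappa(T)\le\gamma$ as well. In either case Lemma 2 gives, after relabelling, $\|M-I\|_{2,\infty}\le\delta$. Consequently
$$\|M-I\|_F\le\sqrt K\delta\le\tfrac14,\qquad\|MH-I\|_F\le\sqrt K\delta+\tfrac54\sqrt K\varepsilon\le2\sqrt K\delta.$$
The identities (7) now give
$$\|\hat\Theta-\Theta\|_{2,\infty}=\bigl\|\bigl(X-\Theta+\Theta(I-M)\bigr)M^{-1}\bigr\|_{2,\infty}\le2(\varepsilon+\delta)\le4\delta,$$
$$\|\hat B-B\|_F=\|(M-I)B+MB(MH-I)^T\|_F\le4\sqrt K\delta\,\|B\|.$$
Finally, $\|\Theta\|_F\ge\sqrt K\|\Theta\|/\kappa\ge\sqrt n/\kappa$ and $\|B\|_F\ge\sqrt K\|B\|/\kappa$. Hence $\mathrm{err}\le4\kappa\delta$, which is the asserted bound. ∎

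### 8.5 Proof of Theorem 1

Let $p_0=\min_k\mathbb P_\theta(\{e_k\})$. By Hoeffding's inequality, every community has at least $np_0/2$ pure nodes, except with probability at most $K\mathrm e^{-np_0^2/2}$. Condition on such a $\Theta$. Then Condition 1 holds, and $\kappa(\Theta)^2\le2/p_0$ because $\sigma_K^2(\Theta)\ge np_0/2$ and $\|\Theta\|^2\le n$.

If (4) holds with $r+1$ in place of $r$, then Theorem 2 and $\rho\le1$ give (3), except with probability at most $n^{-r-1}$.

Otherwise $\log n\le n\rho=O(\log n)$. Here and below, implied constants depend only on $K$, $p_0$, $\kappa(B)$ and $r$. The right-hand side of (3) is now at least of order $\sqrt{n/\log n}$, so it suffices to prove that $\mathrm{err}=O(n^{1/4})$.

*The estimate $\hat\Theta$.* We repeat the classical growth bound for pivoted QR factorization (cf. [8]). Let $y_i$ be the rows given to SPA, so that $y_i=\sum_l\hat\Theta_{il}y_{j_l}$. Let $z_k$ be the projected row selected at step $k$, and put $g_{ik}=\langle y_i,z_k\rangle/\|z_k\|^2$. The selection rule gives $|g_{ik}|\le1$. Also $g_{j_kk}=1$, and $g_{j_lk}=0$ for $l<k$. Thus
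$$\hat\Theta_{ik}=g_{ik}-\sum_{l>k}\hat\Theta_{il}\,g_{j_lk},$$
and downward induction gives $|\hat\Theta_{ik}|\le2^{K-k}$. As $\|\Theta\|_F^2\ge n/K$, the relative error of $\hat\Theta$ is $O(1)$.

*The estimate $\hat B$.* Each degree $D_i=\sum_jA_{ij}$ satisfies $\mathbb E\,\mathrm e^{D_i}\le\mathrm e^{2n\rho}$. So all degrees are at most $2n\rho+(r+2)\log n$, except with probability at most $n^{-r-1}$. On this event $\|A\|$ and $\|E\|_{\infty\to\infty}$ are $O(\log n)$.

Outside another event of probability at most $n^{-r-1}$, the spectral norm bound gives $\|E\|=O(\sqrt{\log n})$, since the diagonal contributes at most one. By the Riesz–Thorin inequality, $\|E\|_{8\to8}=O((\log n)^{7/8})$. For large $n$, both of these norms are at most $\lambda/4$.

Let $u$ be a column of $\hat U$, with eigenvalue $\nu$. Weyl's inequality gives $|\nu|\ge3\lambda/4$. From $\nu u=Pu+Eu$ and $\|Pu\|_\infty\le\rho\sqrt n$ we get
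$$\|u\|_\infty\le\|u\|_8\le\frac2\lambda\|Pu\|_8\le\frac{2\rho\,n^{5/8}}{\lambda}=O(n^{-3/8}).$$
Hence $\|\hat B\|_F\le\|A\|\,\|\hat F\|_F^2=O(n^{-3/4}\log n)$. Since $\|B\|_F\ge\rho\ge\log n/n$, the relative error of $\hat B$ is $O(n^{1/4})$.

In both cases, for large $n$, inequality (3) fails with probability at most $K\mathrm e^{-np_0^2/2}+2n^{-r-1}\le n^{-r}$. ∎
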